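# An Elementary Proof of Asymptotic Equal Opportunity for Covariance-Robust Dynamic Watermarking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic watermarking detects sensor attacks on control systems. Its covariance-robust version is meant to raise false alarms at a rate that does not depend on the unknown covariance of the measurement noise. Olfat et al. state this equal opportunity property for long windows and argue for it through Wilks' theorem. Here we prove its asymptotic form from a variance bound and Markov's inequality. We consider a Gaussian linear system in steady state, with a fixed noise covariance in a known polytope and nonsingular residual and watermark covariances. For windows of length $\ell$, the false alarm rates differ by $O(1/\ell)$, uniformly over the polytope and over the thresholds $\nu\ge0$ allowed in the original rule. The rates agree because they vanish. Examples show that exact equality can fail, and so can asymptotic equality at a nonzero rate. We therefore also treat nonzero rates. For white residuals and covariances in the relative interior of the polytope, we prove directly that the likelihood ratio statistic is asymptotically fair. Without these two restrictions, a modified test attains any prescribed rate to within $O(\ell^{-1/2})$.

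## I. INTRODUCTION

A cyberphysical system acts on sensor readings that an adversary may have altered. Watermarking defends against this by adding a private signal to the input and checking that the measurements respond as they should [2]–[4]. The usual tests are calibrated to one noise covariance, whereas sensor accuracy differs between devices and environments. Olfat et al. [1] address this by minimizing a Wishart negative log-likelihood over a polytope of covariances. Their main theorem [1, Theorem 1] says that the resulting test satisfies equal opportunity once the window is long enough. This paper gives a short, self-contained proof of that theorem in its asymptotic sense, and shows that two stronger readings of it are false.

### A. Fairness

Equal opportunity [5] requires a decision to be independent of a protected attribute, given one value of the true label. Fair hypothesis tests are studied in [6]. In [1] the attribute is the noise covariance, indexed by $\theta$, and the label is the absence of an attack. Writing $\mathbb P_\theta$ for the law of the unattacked system, we define the *disparity* of a rule as

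$$\sup_{\theta,\theta'}\big|\mathbb P_\theta(\text{reject})-\mathbb P_{\theta'}(\text{reject})\big|.$$

Exact equal opportunity means zero disparity. The argument in [1] is asymptotic, and the discussion following it interprets the theorem as fairness to arbitrary accuracy. Accordingly, we prove that the disparity tends to zero as the window grows. The exact reading is false (Section IV-A).

### B. Relevance of Likelihood Ratio Theory

The only earlier argument we know is the one in [1], which combines a dimension lemma with Wilks' theorem [7]. That theorem does not apply as invoked, for two reasons. The statistic differs from the likelihood ratio by a term whose limit depends on $\theta$. Also, the residuals are in general autocorrelated, an effect studied for watermarking in [8]. Our proof of the main theorem allows for both. It needs no limit distribution, dimension count or interiority assumption.

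The tools are classical, and finite-sample watermarking tests appear already in [9]. The proof of Theorem 2 is Chernoff's distance argument [10], specialized to linear covariance structures; see also Browne [11]. Theorem 3 uses the conditioning argument familiar from Wilks' lambda [12]. Section IV-B is an instance of the weighted chi-square limits that arise under serial dependence [13].

### C. Outline

Section II gives the model and the test. Section III-A contains the whole proof of the main theorem. Sections III-B and III-C treat nonzero false alarm rates. Section IV gives the counterexamples.

## II. PRELIMINARIES

### A. LTI System Model

The plant, observer and watermarked input are

$$
\begin{aligned}
x_{n+1}&=Ax_n+Bu_n+w_n, & y_n&=Cx_n+z_n+v_n,\\
\hat x_{n+1}&=A\hat x_n+Bu_n+L(C\hat x_n-y_n), & u_n&=K\hat x_n+e_n,
\end{aligned}
$$

with $y_n\in\mathbb R^m$ and $u_n\in\mathbb R^q$. Both $A+BK$ and $F=A+LC$ are Schur stable, and $v_n$ is the attack. The sequences $w,z,e$ are mutually independent, and each is i.i.d. centered Gaussian. Their covariances are $\Sigma_W$, $\Sigma_Z(\theta)$ and $\Sigma_E$. The matrix $\Sigma_Z(\theta)=\sum_k\theta_k\Sigma_{z,k}$ is a fixed but unknown point of $\Omega^Z$, the convex hull of known positive semidefinite matrices $\Sigma_{z,1},\dots,\Sigma_{z,d}$.

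When $v\equiv0$, the error $\delta_n=\hat x_n-x_n$ and the residual $\rho_n=C\hat x_n-y_n$ satisfy

$$\delta_{n+1}=F\delta_n-w_n-Lz_n,\qquad \rho_n=C\delta_n-z_n. \tag{1}$$

As in [1], this system is in steady state. Thus the residual process is stationary, Gaussian and independent of $e$. The covariances of $\delta_n$ and $\rho_n$ are

$$\Sigma_\Delta(\theta)=\sum_{j\ge0}F^j\big(\Sigma_W+L\Sigma_Z(\theta)L^{\mathsf T}\big)(F^j)^{\mathsf T},\qquad \Sigma_R(\theta)=C\Sigma_\Delta(\theta)C^{\mathsf T}+\Sigma_Z(\theta).$$

### B. Covariance-Robust Dynamic Watermarking

Fix a delay $k'$, put $r=m+q$, and let $\psi_n=[\rho_n^{\mathsf T}\ \ e_{n-k'-1}^{\mathsf T}]^{\mathsf T}$. Without an attack, $\psi_n$ has covariance $\Sigma(\theta)=\operatorname{blkdiag}\{\Sigma_R(\theta),\Sigma_E\}$. The set $\Omega$ of these matrices is an affine image of $\Omega^Z$, so it is compact and convex. We assume that its members are positive definite, as is implicit in [1], where they are inverted.

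For a window of length $\ell\ge r$, let $S=\sum_{i=n+1}^{n+\ell}\psi_i\psi_i^{\mathsf T}$. The statistic of [1] is

$$T=\min_{P\in\Omega}\Big\{(r+1-\ell)\log\det S+\operatorname{tr}(P^{-1}S)+\ell\log\det P\Big\}, \tag{2}$$

and its rule, for a threshold $\nu\ge0$, is

$$\text{reject if and only if } T>\nu. \tag{3}$$

By convention, a statistic computed from a singular sample matrix equals $+\infty$.

### C. Attack Model

Equal opportunity concerns only the unattacked system. For statements about power, we call an attack *visible* if under it $S/\ell$ converges in probability to a positive definite matrix outside $\Omega$.

## III. EQUAL OPPORTUNITY FOR DYNAMIC WATERMARKING

Throughout, $\|\cdot\|$ is the Frobenius norm. For positive definite $X,P$ of the same size, Stein's loss [14] is

$$D(X,P)=\sum_j g(\lambda_j),\qquad g(\lambda)=\lambda-1-\log\lambda,$$

where the $\lambda_j$ are the eigenvalues of $P^{-1}X$. It is nonnegative and vanishes only at $X=P$. It is unchanged when the same congruence is applied to both arguments. Substituting $S=\ell X$ into (2) gives

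$$T=\tau_\ell+(r+1)\log\det X+G, \tag{4}$$

where

$$\tau_\ell=r\ell-r(\ell-r-1)\log\ell,\qquad G=\ell\min_{P\in\Omega}D(X,P).$$

For the analysis we whiten by the true covariance. Let $\xi_i=\Sigma(\theta)^{-1/2}\psi_i$, and let $M=\frac1\ell\sum_i\xi_i\xi_i^{\mathsf T}$, where the sum is over the window.

### A. The Original Test

**Lemma 1.** *There is a constant $c$ such that $\mathbb E_\theta\|M-I\|^2\le c/\ell$ for all $\theta$ and $\ell$.*

*Proof.* Let $\Gamma_h=\mathbb E_\theta[\xi_{i+h}\xi_i^{\mathsf T}]$, so that $\Gamma_0=I$ and $\Gamma_{-h}=\Gamma_h^{\mathsf T}$. For $h\ge1$, equation (1) shows that the only possibly nonzero block of $\mathbb E_\theta[\psi_{i+h}\psi_i^{\mathsf T}]$ is

$$\mathbb E_\theta[\rho_{i+h}\rho_i^{\mathsf T}]=CF^{h-1}\big(F\Sigma_\Delta C^{\mathsf T}+L\Sigma_Z\big). \tag{5}$$

Stability of $F$ and compactness therefore bound $\sum_{h\in\mathbb Z}\|\Gamma_h\|^2$ uniformly in $\theta$. Centered jointly Gaussian variables satisfy [15]

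$$\operatorname{Cov}(U_1U_2,U_3U_4)=\mathbb E[U_1U_3]\,\mathbb E[U_2U_4]+\mathbb E[U_1U_4]\,\mathbb E[U_2U_3].$$

Applying this to each entry of $M$ and summing gives

$$\mathbb E_\theta\|M-I\|^2=\frac1{\ell^2}\sum_{i,j}\Big[(\operatorname{tr}\Gamma_{i-j})^2+\operatorname{tr}(\Gamma_{i-j}^2)\Big]\le\frac{r+1}{\ell}\sum_{h\in\mathbb Z}\|\Gamma_h\|^2.\qquad\blacksquare$$

**Theorem 1.** *Under the assumptions of Section II, there is a constant $b$ such that, for all $\theta$, $\ell\ge r$ and $t>0$,*

$$\mathbb P_\theta(T>\tau_\ell+t)\le\frac{b}{\min\{t,\ell\}}. \tag{6}$$

*In particular, if $\ell\ge\max\{2r+2,55\}$, then rule (3) has disparity at most $b/\ell$ for every $\nu\ge0$. It thus satisfies equal opportunity asymptotically, uniformly over $\Omega^Z$ and over $\nu\ge0$.*

*Proof.* Suppose $\|M-I\|\le\frac12$, so that the eigenvalues of $M$ lie in $[\frac12,\frac32]$. On this interval $g(\lambda)\le(\lambda-1)^2$, because $(\lambda-1)^2-g(\lambda)$ vanishes at $1$ and has derivative $(\lambda-1)(2-1/\lambda)$. Choosing $P=\Sigma(\theta)$ gives

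$$G\le\ell D(M,I)\le\ell\|M-I\|^2. \tag{7}$$

Also $X\preceq\frac32\Sigma(\theta)$, so $(r+1)\log\det X\le a$ for a constant $a\ge0$ that depends only on $\Omega$. By (4), Markov's inequality and Lemma 1,

$$\mathbb P_\theta(T>\tau_\ell+t)\le\mathbb P_\theta\big(\|M-I\|>\tfrac12\big)+\mathbb P_\theta\big(a+\ell\|M-I\|^2>t\big)\le\frac{4c}{\ell}+\frac{a+c}{t}.$$

This is (6) with $b=a+5c$.

If $\ell\ge\max\{2r+2,55\}$, then $\ell-r-1\ge\ell/2$ and $\log\ell\ge4$, so $\tau_\ell\le-\ell$. Taking $t=\ell$ puts every false alarm rate of (3) in $[0,b/\ell]$. $\blacksquare$

**Remark 1.** Under a visible attack, $\log\det X$ converges and $G/\ell$ tends to a positive constant, both in probability. Since $\tau_\ell\sim-r\ell\log\ell$, a threshold $\nu\ge0$ eventually misses these attacks as well. Bound (6) also covers more useful thresholds. With $\nu=\tau_\ell+\sqrt\ell$, the disparity is at most $b/\sqrt\ell$, and every visible attack is detected with probability tending to one.

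**Remark 2.** The proof uses only that the true covariance is feasible in (2), so it applies to any relaxation that enlarges the feasible set. If $\Omega$ has singular members and these are excluded from (2), the proof still applies at each nonsingular $\Sigma(\theta)$, with $b$ depending on $\theta$.

### B. The Likelihood Ratio Test with White Residuals

The argument in [1] aims at a limit law that is free of $\theta$. The statistic $T$ need not have one, because of the middle term in (4). When $S$ is Wishart, $G$ is minus twice the log of the generalized likelihood ratio, and $G$ does have such a limit. We prove this directly.

**Lemma 2.** *Let $\mathcal K$ be a compact convex set of positive definite matrices with $I$ in its relative interior. In the space of symmetric matrices, let $\Pi$ be the orthogonal projection onto $\operatorname{span}(\mathcal K-I)^\perp$. Then, as $M\to I$,*

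$$\min_{P\in\mathcal K}D(M,P)=\big(\tfrac12+o(1)\big)\|\Pi(M-I)\|^2.$$

*Proof.* We have $g(\lambda)\sim\frac12(\lambda-1)^2$ at $\lambda=1$. The eigenvalues of $P^{-1}M$ satisfy $\sum_j(\lambda_j-1)^2=\|P^{-1/2}(M-P)P^{-1/2}\|^2$. Hence $D(M,P)=(\frac12+o(1))\|M-P\|^2$ as $M,P\to I$.

Let $P_1$ minimize $D(M,\cdot)$ over $\mathcal K$. Then $D(M,P_1)\le D(M,I)\to0$, so all eigenvalues of $P_1^{-1}M$ tend to $1$, and $P_1\to I$. Let $P_2$ be the point of the affine hull of $\mathcal K$ nearest to $M$. Then $P_2\to I$, so eventually $P_2\in\mathcal K$. Therefore

$$\big(\tfrac12+o(1)\big)\|M-P_1\|^2=D(M,P_1)\le D(M,P_2)=\big(\tfrac12+o(1)\big)\|M-P_2\|^2.$$

Since $\|M-P_1\|\ge\|M-P_2\|=\|\Pi(M-I)\|$, the claim follows. $\blacksquare$

**Theorem 2.** *Suppose, in addition to Section II, that $\Sigma_Z(\theta)$ is in the relative interior of $\Omega^Z$ and that the residuals are serially uncorrelated under $\mathbb P_\theta$. Let $f=r(r+1)/2-\dim\Omega$. Then*

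$$\sup_{\nu\in\mathbb R}\big|\mathbb P_\theta(G>\nu)-\mathbb P(\chi^2_f>\nu)\big|\to0\qquad(\ell\to\infty).$$

*Hence the false alarm rates of the rule $G>\nu$ at any two such covariances are asymptotically equal, uniformly in $\nu$.*

*Proof.* Affine maps carry relative interiors onto relative interiors, so Lemma 2 applies to $\mathcal K=\Sigma(\theta)^{-1/2}\Omega\,\Sigma(\theta)^{-1/2}$. Since $M\to I$ in probability,

$$G=(1+o_{\mathbb P}(1))\|\Pi\,\Xi_\ell\|^2,\qquad \Xi_\ell=\sqrt{\ell/2}\,(M-I). \tag{8}$$

The $\xi_i$ are now i.i.d. standard Gaussian, and $\operatorname{Var}(\xi_i^{\mathsf T}H\xi_i)=2\|H\|^2$ for symmetric $H$. By the central limit theorem, $\Xi_\ell$ converges in law to a standard Gaussian vector in the space of symmetric matrices. The projection $\Pi$ has rank $f$, so $G$ converges in law to $\chi^2_f$. The members of $\Omega$ are block diagonal, so $f\ge1$. The limiting distribution function is therefore continuous, which makes the convergence uniform in $\nu$. $\blacksquare$

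### C. A Prescribed Rate with Correlated Residuals

Whiteness cannot be dropped from Theorem 2 (Section IV-B). However, the part of $G$ that involves the watermark has the same law for every $\theta$. Let $X_R$ be the upper-left $m\times m$ block of $X$, and set

$$G_R=\ell\min_{\theta'}D\big(X_R,\Sigma_R(\theta')\big),\qquad G_E=G-G_R.$$

Let $N$ be an $\ell\times q$ matrix of independent standard Gaussians, and let $N_0$ consist of its last $\ell-m$ rows. Define

$$J_\ell=\operatorname{tr}(N^{\mathsf T}N)-\ell\log\det(N_0^{\mathsf T}N_0/\ell)-q\ell.$$

Given $N_0$, this is a constant plus a $\chi^2_{mq}$ variable, so its law has no atoms. For $\alpha\in(0,1)$, choose $\nu_\ell$ with $\mathbb P(J_\ell>\nu_\ell)=\alpha$.

**Theorem 3.** *Under the assumptions of Section II, consider the rule that rejects when $G_R>\sqrt\ell$ or $G_E>\nu_\ell$. For all $\theta$ and $\ell\ge r$,*

$$\alpha\le\mathbb P_\theta(\text{reject})\le\alpha+4c/\sqrt\ell.$$

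*The rule detects every visible attack with probability tending to one.*

*Proof.* Let $R$ and $E$ have rows $\rho_i^{\mathsf T}$ and $(\Sigma_E^{-1/2}e_{i-k'-1})^{\mathsf T}$, for $i$ in the window. When $R$ has rank $m$, let $Q$ be the orthogonal projection onto the complement of its column space. The Schur complement formula gives

$$\det X=\det X_R\cdot\det\Sigma_E\cdot\det(E^{\mathsf T}QE/\ell).$$

Every member of $\Omega$ is block diagonal with lower block $\Sigma_E$, so

$$G_E=\operatorname{tr}(E^{\mathsf T}E)-\ell\log\det(E^{\mathsf T}QE/\ell)-q\ell\ \ge\ \ell D(E^{\mathsf T}E/\ell,I)\ \ge\ 0.$$

Under $\mathbb P_\theta$, the matrix $E$ is standard Gaussian and independent of $R$. Condition on $R$, and rotate $\mathbb R^\ell$ so that $Q$ projects onto the last $\ell-m$ coordinates. The rotation preserves the law of $E$, so $G_E$ has the conditional law of $J_\ell$.

The event $\{G_R\le\sqrt\ell\}$ depends only on $R$ and forces $R$ to have rank $m$. Hence

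$$\mathbb P_\theta(\text{reject})=\alpha+(1-\alpha)\,\mathbb P_\theta(G_R>\sqrt\ell).$$

If $\|M-I\|^2\le1/(4\sqrt\ell)$, then (7) gives $G_R\le G\le\sqrt\ell$. By Lemma 1 and Markov's inequality, this condition fails with probability at most $4c/\sqrt\ell$.

Finally, (7) and Lemma 1 show that $G$, and hence $G_E$, is bounded in probability under $\mathbb P_\theta$. So $\nu_\ell$ stays bounded. Under a visible attack, $G_R+G_E$ grows linearly in $\ell$, and it exceeds $\sqrt\ell+\nu_\ell$ with probability tending to one. $\blacksquare$

## IV. EXAMPLES

Both examples satisfy the assumptions of Section II. In each, $(A,C)$ is observable, $L$ is invertible, and $\Sigma_Z=\sigma I$ with $\sigma$ known to lie in $[1,9]$.

### A. White Residuals

Take the scalar system

$$A=2,\quad B=C=1,\quad K=L=-\tfrac32,\quad \Sigma_W=0,\quad \Sigma_E=1.$$

Then $F=\frac12$ and $\Sigma_\Delta=3\sigma$, so (5) vanishes. The $\psi_i$ are i.i.d. with covariance $\operatorname{diag}\{4\sigma,1\}$, and $S$ is exactly Wishart.

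*Exact equal opportunity fails for all large $\ell$ and all $\nu\ge0$.* Fix rule (3), and let $p(\sigma)$ be its rejection probability, now for arbitrary $\sigma>0$. Integrating out the watermark gives

$$p(\sigma)=(8\pi\sigma)^{-\ell/2}\int_{\mathbb R^\ell}\varphi(\rho)\,e^{-\|\rho\|^2/(8\sigma)}\,d\rho$$

for a fixed function $0\le\varphi\le1$. Hence $p$ is real analytic on $(0,\infty)$.

Write the residuals as $\sqrt\sigma$ times a fixed random sample, and let $\sigma\to\infty$. The trace in (2) is at least $S_{11}/36$, which grows linearly in $\sigma$. The other terms are $O(\log\sigma)$. So $T\to\infty$ almost surely, and $p(\sigma)\to1$. If $p$ were constant on $(1,9)$, it would therefore equal $1$ everywhere. This contradicts Theorem 1 for large $\ell$.

*No thresholds for $T$ give a common limiting rate in $(0,1)$.* Here $r=2$ and $f=2$. For $\sigma\in(1,9)$, equation (4) and Theorem 2 show that $T-\tau_\ell$ converges in law to $3\log(4\sigma)+\chi^2_2$. Thus

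$$\mathbb P_\sigma(T>\tau_\ell+t)\to\min\big\{1,(4\sigma)^{3/2}e^{-t/2}\big\}.$$

Suppose a sequence of thresholds has limiting rate $\alpha\in(0,1)$ at some $\sigma_0\in(1,9)$. Then its offset from $\tau_\ell$ converges, and its limiting rate at $\sigma$ is $\min\{1,\alpha(\sigma/\sigma_0)^{3/2}\}$. A test tuned to 5% at $\sigma=2$ has limiting rate 40% at $\sigma=8$. In particular, the covariance-free limit law asserted for $T$ in the proof in [1] does not hold.

### B. Correlated Residuals

In dimension two, take

$$A=B=C=\Sigma_W=\Sigma_E=I,\qquad K=-\tfrac12I,\qquad L=-I.$$

Then $\rho_n=z_{n-1}-w_{n-1}-z_n$. We have $\Gamma_1=\operatorname{blkdiag}\{\gamma I,0\}$ with $\gamma=-\sigma/(1+2\sigma)$, and $\Gamma_h=0$ for $h\ge2$.

A stationary 1-dependent sequence with finite third moments obeys the central limit theorem, with limiting covariance equal to the sum of its autocovariances [16]. Combined with the fourth-moment formula in Lemma 1, this shows that $\Xi_\ell$ converges in law to a centered Gaussian. Its covariance is $(1+2\gamma^2)I$ on the three-dimensional residual block. On the remaining seven dimensions it is $I$, and the two parts are independent.

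Equation (8) did not use whiteness, and $\Pi$ removes one direction from the residual block. So for $\sigma\in(1,9)$, the statistic $G$ converges in law to

$$\chi^2_7+(1+2\gamma^2)\chi^2_2,$$

with independent summands. For every $\nu>0$, the limiting false alarm rate of the rule $G>\nu$ is therefore strictly increasing in $\sigma$.

## V. CONCLUSION

For a Gaussian system in steady state with a fixed noise covariance and nonsingular $\Sigma(\theta)$, the asymptotic equal opportunity theorem of [1] follows from one identity and one variance bound. The proof allows correlated residuals and gives a uniform rate. For the original statistic, the theorem cannot in general be strengthened to exact equality or to a common limiting false alarm rate in $(0,1)$. The likelihood ratio achieves such a rate for white residuals and relatively interior covariances, and the rule of Theorem 3 achieves it without those restrictions. We have not treated slowly varying covariances.
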